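# The Time Exponent of the Spannogram Guarantee for Densest k-Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spannogram algorithm uses $d$ eigenvectors and time $O(n^{d+1})$ to find a $k$-vertex subgraph whose average degree is within $\gamma=\lambda_{d+1}+|\lambda_n|$ of the optimum. We obtain exactly this guarantee, on every unweighted graph, in time $2^{O(d^2)}n^{d/4+O(1)}$. More generally, for $1\le p\le2$ we obtain error $\max\{\gamma,\gamma^p\}$ in time $2^{O(d^2)}n^{(2-p)d/4+O(1)}$.

We then show how far this can go. The case $p=2$ is fixed-parameter tractable in $d$, and every $p<2$ is W[1]-hard under randomized reductions. For randomized algorithms, the optimal coefficient of $d$ in the exponent is exactly $\beta(2-p)/4$, where $\beta\le1$ is the exponent of a search problem on a grid. This equivalence is unconditional. If satisfiability of CNF formulas of unrestricted width has no exponential randomized speedup, then $\beta=1$ and the coefficient $1/4$ is optimal.

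## 1 Introduction

The *Densest $k$-Subgraph* problem (DkS) asks for $k$ vertices of a simple graph that induce the largest average degree $\delta_{OPT}$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the adjacency matrix $A$. Papailiopoulos, Mitliagkas, Dimakis and Caramanis [PMDC13] showed how to find, in time $O(n^{d+1})$, a $k$-subgraph of density

$$\delta\ \ge\ \delta_{OPT}-\gamma,\qquad \gamma=\lambda_{d+1}+|\lambda_n|. \tag{1}$$

Their Spannogram solves DkS exactly on a rank-$d$ approximation of $A$. Each additional eigenvector improves (1), but costs a factor of $n$. We ask how much of this cost the guarantee actually requires.

**Our Contributions.** We reduce the cost of an eigenvector from $n$ to $n^{1/4}$, with no loss in (1). The exponent comes from two searches. A grid over the top eigenspace needs about $\sqrt{\lambda_1/\gamma}$ points per dimension, which is cheap when $\gamma$ is large. When $\gamma$ is small, the $0/1$ entries of $A$ force it to be within $2^{O(d)}\gamma^2$ of a matrix with $2^{O(d)}$ distinct rows. The search can then be confined to a few small boxes, with about $\sqrt\gamma$ points per dimension. The smaller of the two numbers is at most $\lambda_1^{1/4}$.

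The improvement concerns the growth of the exponent with $d$. We have not optimized the other factors, and we claim no practical speedup for $d=2$ or $3$.

**Lower bounds.** The two searches cost the same when $\gamma\approx\sqrt n$ and $\lambda_1\approx n$. We construct hard graphs in this regime. They show that error $\gamma^{p}$ is W[1]-hard, under randomized reductions, for every $1\le p<2$. They also show that improving the coefficient $1/4$ is *equivalent* to an exponential improvement over exhaustive search for maximizing a sum of ridge functions on a grid. Such an improvement would give a $2^{(1-\varepsilon)m}$ algorithm for CNF formulas with $m$ variables and clauses of any width.

Refutations of the Exponential Time Hypothesis were announced in 2026; see [MIT26, Ring26]. We use neither that hypothesis nor its strong form for bounded clause width.

**Related work.**

*Low-rank algorithms:* The Spannogram builds on [KL10, APK11]. Recent extensions of this type of enumeration include [SLS+26, SM26]. Nets of directions give approximation schemes for the low-rank problem [PMDC14, She18]. A standard net attains error $O(\gamma)$ with about $(\lambda_1/\gamma)^{d/2}$ directions, which is $n^{d/2}$ in the worst case. Our rounding step is one iteration of the truncated power method [YZ11].

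*Hardness:* Maximizing a positive semidefinite binary quadratic form is W[1]-hard in its rank, and admits no $f(d)\,\mathrm{poly}(n,1/\varepsilon)$ approximation scheme unless FPT = W[1]; see [DJ26, DFG+26] and the account in [FGHS26]. These results concern general real data. For (1), the accuracy that is available is dictated by the spectrum of a $0/1$ matrix, and determining it is the main issue.

*Techniques:* Lemma 5 is a robust form of Odlyzko's bound on the number of $0/1$ vectors in a subspace [Odl88], proved by volume sampling [DRVW06]. Partitions into near-twins appear in [GHO+16]. Clique structure in graphs with small least eigenvalue is studied in [JMTZ25]. Our reduction uses the sampling of ridge functions and zonoids [Bar93, BLM89], a restriction to a sphere in the spirit of Behrend, and Schuler's width reduction [Sch05]. Controlled perturbations of a zonotope's support function are also used in [DFG+26].

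## 2 Proposed Algorithm

Let $\mathbb S_k$ be the set of vectors with $k$ entries equal to $1/\sqrt k$ and all other entries zero. The density of the support of $x\in\mathbb S_k$ is $x^TAx$. Let $\mathrm{top}(w)\in\mathbb S_k$ be supported on the $k$ largest entries of $w$, with ties broken by index.

Fix $1\le d<n$ and an integer $C\ge1$. We aim for error $C\gamma$. With orthonormal eigenvectors $v_j$, put

$$\tau=|\lambda_n|,\quad B=A+\tau I,\quad \mu_j=\lambda_j+\tau,\quad V=[v_1\ \cdots\ v_d],\quad M=\sum_{j\le d}\mu_jv_jv_j^T .$$

On $\mathbb S_k$ the forms $A$ and $B$ differ by the constant $\tau$, and

$$0\preceq B-M\preceq\gamma I. \tag{2}$$

If the graph is a disjoint union of cliques, taking the largest cliques first is optimal. From now on we exclude this case.

**Step 1:** *Group the vertices.*

If $n<4^d$, use singleton classes. Otherwise use the partition of Lemma 1 below, with $\sigma=4\gamma$. In both cases there are $2^{O(d)}$ classes. Let $\Pi$ be the orthogonal projection that averages a vector over each class.

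**Step 2:** *Enumerate centers.*

For each pair of distinct rows $a,a'$ of $\Pi V$, take the hyperplane $\{c\in\mathbb R^d:\langle a-a',c\rangle=0\}$. These hyperplanes cut $\mathbb R^d$ into $2^{O(d^2)}$ open cells, which can be listed by incremental linear programming. The vector $\mathrm{top}(\Pi Vc)$ is constant on each cell. Call $u=\Pi\,\mathrm{top}(\Pi Vc)$ the *center* of the cell, and record the candidate $\mathrm{top}(Bu)$.

**Step 3:** *Search near each center.*

Skip this step if $n<4^d$. Let $W$ be the span of the columns of $V$ and $\Pi V$. Extend $e_j=v_j$ $(j\le d)$ to an orthonormal basis $e_1,\dots,e_{d'}$ of $W$, where $d'\le2d$. Put $m_j=\mu_j$ for $j\le d$ and $m_j=0$ otherwise, and let $\rho=2^{2d+12}\gamma^2$.

For each center $u$ and each power of two $t\in[1/\sqrt{2n},1]$, define

$$I_j=\{a\in[-t,t]:\ m_j(a-\langle u,e_j\rangle)^2\le2\rho t^2\},\qquad h_j=t\sqrt{\frac{C\gamma}{4d(m_j+\gamma)}}. \tag{3}$$

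Record $\mathrm{top}(Bw)$ for every $w=\sum_jw_je_j$ in which each $w_j$ is a multiple of $h_j$ within distance $h_j/2$ of $I_j$.

**Step 4:** *Output the densest recorded candidate.*

## 3 Guarantees and Lower Bounds

All proofs are in the Appendix. For fixed $p\in[1,2]$, let $\mathcal P_p$ be the following problem: given $G,k,d$, find a $k$-subgraph of density at least $\delta_{OPT}-\max\{\gamma,\gamma^p\}$. Thus $\mathcal P_1$ is exactly (1).

**Theorem 1.** *The algorithm is deterministic and returns density at least $\delta_{OPT}-C\gamma$ in time*

$$2^{O(d^2)}\Big(1+\frac{\min\{\gamma,\lambda_1/\gamma\}}{C}\Big)^{d/2}n^{O(1)},$$

*where the minimum is read as $0$ if $\gamma=0$. In particular, $\mathcal P_p$ can be solved in time $2^{O(d^2)}(1+\lambda_1)^{(2-p)d/4}n^{O(1)}$.*

So $\mathcal P_2$ is fixed-parameter tractable in $d$. The power $2$ is a sharp threshold.

**Theorem 2.** *For every $p\in[1,2)$, the problem $\mathcal P_p$ with parameter $d$ is W[1]-hard under randomized reductions, even for $k=n/2$.*

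To identify the exponent, we use the following problem.

**Ridge-Max.** The input consists of integers $r\ge1$, $K\ge2$ and $s\ge\max\{r,K\}$, and at most $s$ pairs $(a_i,\varphi_i)$. Here $a_i\in\mathbb Z^r$ has entries in $[-s,s]$, and $\varphi_i$ is a table mapping the integers in $[-s^3,s^3]$ to integers in $[-s,s]$. The task is to compute the maximum of

$$F(y)=\sum_i\varphi_i(\langle a_i,y\rangle),\qquad y\in\{0,\dots,K-1\}^r.$$

Let $\beta$ be the infimum of the $\beta'\ge0$ for which Ridge-Max has a bounded-error algorithm with running time $K^{\beta'r}(2^rs)^{O(1)}$. Exhaustive search gives $\beta\le1$.

**Theorem 3.** *Fix $p\in[1,2)$.*

*(a) For every $\beta'>\beta$, the problem $\mathcal P_p$ can be solved in randomized time $2^{O(d^2)}n^{\beta'(2-p)d/4+O(1)}$.*

*(b) If, for a single fixed $d\ge3$, it can be solved in randomized time $O(n^{\kappa})$ with $\kappa\ge2$, then $\kappa\ge\beta(2-p)(d-2)/4$.*

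*Hence the infimum of the $\alpha$ for which $\mathcal P_p$ has a randomized $f(d)\,n^{\alpha d+O(1)}$ algorithm is exactly $\beta(2-p)/4$.*

**Corollary 1.** *Suppose there is no $\varepsilon>0$ for which satisfiability of CNF formulas with $m$ variables and $L$ clauses, of unrestricted width, can be decided in randomized time $2^{(1-\varepsilon)m}(m+L)^{O(1)}$. Then $\beta=1$. In particular, for fixed $d\ge11$, the optimal time exponent for (1) lies between $(d-2)/4$ and $d/4+O(1)$.*

The subexponential bounds for $q$-SAT reported in [MIT26, Ring26] are stated for fixed $q$, and do not by themselves contradict this hypothesis. If the hypothesis fails, Theorems 1–3 are unaffected.

## 4 Finding the Candidate Subgraphs

**Exact twins.** Suppose first that $\Pi M=M$, so that $M$ does not distinguish vertices in the same class. Then Step 2 is a Spannogram on only $2^{O(d)}$ distinct curves, and it already achieves (1).

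**Approximate twins.** In general, a graph comes close to this situation.

**Lemma 1.** *Let $A$ be a symmetric $0/1$ matrix whose rows are all within Euclidean distance $\sigma>0$ of a given $d$-dimensional subspace. In polynomial time one can partition the indices into at most $2^{2d+3}$ classes so that the averaging projection satisfies*

$$\|(I-\Pi)A\|\le2^{2d+7}\sigma^2 .$$

Neither bound depends on $n$. We apply the lemma as follows.

The graph is not a union of cliques, so it contains an induced path on three vertices. Interlacing gives $\tau\ge\sqrt2$. If $n\ge4^d$, Ramsey's theorem gives a clique or an independent set of size $d+1$, so interlacing also gives $\lambda_{d+1}\ge-1$. Therefore, for $n\ge4^d$,

$$\gamma\ge\tau-1>0.4,\qquad \tau\le4\gamma,\qquad \|A-M\|\le\max\{\tau,\gamma\}\le4\gamma. \tag{4}$$

Lemma 1 thus applies to the span of $V$ with $\sigma=4\gamma$, and yields

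$$\|(I-\Pi)M\|\le2^{2d+11}\gamma^2+4\gamma\le\rho. \tag{5}$$

**Locating the optimum.** Let $x_*\in\mathbb S_k$ be optimal. Put $\mathrm{OPT}=x_*^TBx_*$, and let $\theta$ be the length of the projection of $x_*$ onto $W$.

**Lemma 2.** *Suppose that every candidate $x$ of Step 2 has $x^TBx<\mathrm{OPT}-\gamma$. Then $n\ge4^d$, $\theta^2\ge1/(2n)$, and some center $u$ satisfies*

$$(x_*-u)^TM(x_*-u)\le2\rho\theta^2 .$$

The factor $\theta^2$ lets us keep the exact constant in (1). The part of $x_*$ outside $W$ costs only $\gamma(1-\theta^2)$. This leaves $\gamma\theta^2$ to spend on the grid, and the region to be searched shrinks in the same proportion.

## 5 Building Hard Graphs

The reduction has two stages. The first packs the $r$ variables of Ridge-Max into $D$ real variables, as digits. For an instance and an integer $D\ge1$, put

$$N=(4K)^{\lceil r/D\rceil},\qquad H=s\,(\log_24K)^r .$$

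Subscripts on $O(\cdot)$ indicate what the multiplicative constant may depend on. The exponents written $O(1)$ in the next two lemmas are absolute.

**Lemma 3.** *In time $O_D(H^{O(1)})$ one can sample a function*

$$f(\zeta)=\sum_{j\le J}c_j\cos(2\pi\langle\xi_j,\zeta\rangle+\phi_j),\qquad \xi_j\in\mathbb Z^D, \tag{6}$$

*with $J=O_D(H^{O(1)})$, $\sum_j|c_j|\le H^{O(1)}$ and $|\xi_j|\le NH^{O(1)}$, such that $|\max f-\max F|\le1/8$ with probability at least $0.99$.*

The second stage hides $f$ in the shape of a nearly spherical zonotope, and then rounds the Gram matrix to a graph.

**Lemma 4.** *Let $D=d-2\ge1$, let $f$ be as in (6), and let*

$$\Gamma\ge\max\Big\{2,\ \sum_j|c_j|(1+2\pi D|\xi_j|)^2\Big\}.$$

*There are an absolute constant $c\ge1$ and a computable $\varepsilon_d>0$ with the following property. For every even $n\ge\varepsilon_d^{-1}\Gamma^2\log\Gamma$, one can sample a graph on $n$ vertices in time $O_d(n^2J\log^{O(1)}n)$ such that, for $k=n/2$ and with probability at least $0.9$:*

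1. *$\gamma\le c\sqrt n$;*
2. *if $\max f\ge1/4$, then $\delta_{OPT}\ge k/5+\varepsilon_dn/\Gamma-c\sqrt n$;*
3. *if $\max f\le-1/4$, then $\delta_{OPT}\le k/5+c\sqrt n$.*

Convexity allows an oscillation of frequency $N$ to have amplitude about $N^{-2}$. Rounding to $0/1$ entries adds relative noise $n^{-1/2}$. So $n\approx N^4$ vertices suffice, which matches the exponent of Theorem 1.

## 6 Appendix

### 6.1 Rows Near a Subspace

**Lemma 5.** *Suppose that $m$ vectors in $\{0,1\}^n$ lie within distance $\sigma$ of a subspace of dimension at most $d$, and have pairwise Hamming distances greater than $2^{d+3}\sigma^2$. Then $m\le2^{d+1}$.*

*Proof.* Enlarge the subspace to dimension $\ell=\min\{d,n\}$, and let the columns of $U$ be an orthonormal basis for it. Write $U_S$ for the rows of $U$ indexed by $S$. Draw an $\ell$-set $S$ with probability $\det(U_S)^2$. These probabilities sum to one by the Cauchy–Binet formula.

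Let $w$ be the difference of two distinct vectors of the family, and let $T$ be its support. Then $|w|^2=|T|$, and $w$ is within $2\sigma$ of the subspace. Hence $\|U_T\|^2\ge|U^Tw|^2/|w|^2\ge1-4\sigma^2/|T|$. By Cauchy–Binet again,

$$\Pr\{S\cap T=\emptyset\}=\det(I-U_T^TU_T)\le1-\|U_T\|^2\le2^{-d-1}.$$

For each fixed $S$, two independent uniform members of the family agree on $S$ with probability at least $2^{-d}$. Averaging over $S$ gives $2^{-d}\le1/m+2^{-d-1}$. ∎

*Proof of Lemma 1.* Greedily choose a maximal family of rows with pairwise Hamming distances greater than $2^{d+3}\sigma^2$. Stack them into an $m\times n$ matrix $X$. Lemma 5 gives $m\le2^{d+1}$. Assign to each row $i$ of $A$ a row $\pi(i)$ of $X$ at Hamming distance at most $2^{d+3}\sigma^2$.

Projecting the rows onto the subspace gives $X=X_0+E$, where $X_0$ has rank at most $d$ and $\|E\|_F^2\le m\sigma^2$. Call column $j$ *exceptional* if column $j$ of $E$ has squared length greater than $2^{-d-4}$. There are at most $2^{2d+5}\sigma^2$ exceptional columns.

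Apply Lemma 5 to the distinct non-exceptional columns of $X$ and the column space of $X_0$, with $2^{-d-4}$ in place of $\sigma^2$. The required separation is $1/2$, so there are at most $2^{d+1}$ such columns. Let $X'$ be $X$ with its exceptional columns set to zero.

Let row $i$ of $A'$ be row $\pi(i)$ of $X'$. Every row of $A-A'$ has $\ell_1$ norm at most $h=2^{2d+6}\sigma^2$. Put $i$ and $j$ in the same class when $\pi(i)=\pi(j)$ and columns $i,j$ of $X'$ coincide. There are at most $2^{d+1}(2^{d+1}+1)\le2^{2d+3}$ classes.

By construction, $\Pi A'=A'$ and $\Pi A'^T=A'^T$. Since $A$ is symmetric,

$$(I-\Pi)A=(I-\Pi)(A-A')=(I-\Pi)(A-A')^T .$$

The matrix $\Pi$ is doubly stochastic. So the first expression has absolute row sums at most $2h$, and the second has absolute column sums at most $2h$. The Schur test gives $\|(I-\Pi)A\|\le2h$. ∎

### 6.2 Analysis of the Algorithm

Since $B\succeq0$, all vectors $x,w$ satisfy

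$$x^TBx\ge2x^TBw-w^TBw. \tag{7}$$

*Proof of Lemma 2.* Every center $u$ lies in the convex hull of $\mathbb S_k$, because its entries lie in $[0,1/\sqrt k]$ and sum to $\sqrt k$. Hence $x=\mathrm{top}(Bu)$ satisfies $x^TBu\ge u^TBu$, and (7) gives $x^TBx\ge u^TBu$. By the hypothesis and (2),

$$u^TMu\le u^TBu\le x^TBx<\mathrm{OPT}-\gamma\le x_*^TMx_*. \tag{8}$$

Also $x^TBx\ge\tau\ge1$ and $x_*^TMx_*\le\mu_1\theta^2\le2n\theta^2$. This gives $\theta^2\ge1/(2n)$.

Write $Mx_*=Vc$, and let $u$ be the center of a cell whose closure contains $c$. By continuity, $u^TVc=\max_{x\in\mathbb S_k}x^T\Pi Vc$. In particular, $u^TMx_*\ge x_*^T\Pi Mx_*$. Together with (8), this gives

$$0\le(x_*-u)^TM(x_*-u)<2x_*^T(I-\Pi)Mx_* .$$

This is impossible when $\Pi=I$, so $n\ge4^d$. Both the column space and the row space of $(I-\Pi)M$ lie in $W$. By (5), the right side is therefore at most $2\rho\theta^2$. ∎

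**Lemma 6.** *Under the hypothesis of Lemma 2, some grid point $w$ of Step 3 has the following property. If $x\in\mathbb S_k$ and $x^TBw\ge x_*^TBw-1/(20n)$, then $x^TBx\ge\mathrm{OPT}-C\gamma$.*

*Proof.* Take $u$ from Lemma 2, and a power of two $t\le1$ with $\theta\le t\le2\theta$. Then $\langle x_*,e_j\rangle\in I_j$ for every $j$. Let $w_j$ be a nearest multiple of $h_j$ to $\langle x_*,e_j\rangle$. By (2) and (3),

$$
\begin{aligned}
(x_*-w)^TB(x_*-w)&\le\sum_{j\le d'}(m_j+\gamma)\frac{h_j^2}{4}+\gamma(1-\theta^2)\\
&\le\frac{C\gamma t^2}{8}+C\gamma(1-\theta^2)\ \le\ C\gamma-\frac{C\gamma\theta^2}{2}\ \le\ C\gamma-\frac1{10n}.
\end{aligned}
$$

The last step uses $\gamma>0.4$ and $\theta^2\ge1/(2n)$. Now (7) gives

$$x^TBx\ge2x_*^TBw-w^TBw-\frac1{10n}=\mathrm{OPT}-(x_*-w)^TB(x_*-w)-\frac1{10n}.$$

The claim follows. ∎

*Proof of Theorem 1.* Either Step 2 succeeds, or Lemma 6 applies to $x=\mathrm{top}(Bw)$. This proves the guarantee.

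Coordinate $j$ takes at most $|I_j|/h_j+2$ values. For $j>d$ this is $O(\sqrt d)$. For $j\le d$,

$$\Big(\frac{|I_j|}{h_j}\Big)^2\le16d\,\min\Big\{1,\frac{2\rho}{\mu_j}\Big\}\frac{\mu_j+\gamma}{C\gamma}\le16d\Big(1+\frac{\min\{2\lambda_1,2\rho\}}{C\gamma}\Big).$$

So each of the first $d$ coordinates takes at most

$$K=2^{O(d)}\Big(1+\frac{\min\{\gamma,\lambda_1/\gamma\}}{C}\Big)^{1/2} \tag{9}$$

values. There are $2^{O(d^2)}$ centers and $O(\log n)$ scales, which gives the running time.

For $\mathcal P_p$, choose an integer $C$ between $\frac14\max\{1,\gamma^{p-1}\}$ and $\max\{1,\gamma^{p-1}\}$. Then use $\min\{\gamma^{2-p},\lambda_1\gamma^{-p}\}\le\lambda_1^{1-p/2}$. ∎

**Remark 1 (precision).** The theorem holds in the bit model. We may assume $C\le3n$, since by (9) a larger $C$ gives no further saving.

An eigendecomposition with error $\epsilon$, a rational orthogonal factor and a rational diagonal factor can be computed in time $\mathrm{poly}(n,\log(1/\epsilon))$ [PC99]. After adjusting $\tau$, the $\mu_j$ and $\gamma$ by $O(\epsilon)$, the inequalities $B\succeq0$, (2) and (4) hold exactly. Apart from $\mu_1=O(\lambda_1)$, these are the only spectral facts used above. To keep the arithmetic rational, rescale by $\sqrt k$, use an orthogonal basis of $W$, and round grid steps down and ranges up by factors of at most two.

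The resulting error is at most $C(\gamma+O(\epsilon))$. The number $k(\delta_{OPT}-\delta)-kC\gamma$ is an algebraic integer of degree at most $n^2$, whose conjugates have size $n^{O(1)}$. If it is positive, it is therefore at least $n^{-O(n^2)}$. A sufficiently small $\epsilon=n^{-O(n^2)}$ thus gives error at most $C\gamma$.

### 6.3 From Ridge Sums to Trigonometric Polynomials

*Proof of Lemma 3.* Add $s^2$ to $F$, so that $F\ge0$; we subtract it again at the end. Write $\mathrm e(a)=\exp(2\pi ia)$. Fourier inversion of each table modulo $2s^3+1$ gives

$$F(y)=\sum_\omega b_\omega\,\mathrm e(\langle\vartheta_\omega,y\rangle),$$

with $s^{O(1)}$ terms and $\sum_\omega|b_\omega|\le s^{O(1)}$.

Let $Q=4K$. Let $\psi$ be the trapezoid that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Its Fourier transform satisfies $|\hat\psi(a)|=O(1/(1+a^2))$. Let $\psi_Q$ be its periodization with period $Q$.

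Give each variable $l\le r$ a distinct pair $(j_l,q_l)$, with $1\le j_l\le D$ and $0\le q_l<\lceil r/D\rceil$. Define

$$f_0(\zeta)=\sum_yF(y)\prod_{l\le r}\psi_Q(Q^{q_l+1}\zeta_{j_l}-y_l).$$

At most one $y$ contributes for each $\zeta$, so $f_0\le\max F$. Conversely, given $y$, take $\zeta_j=\sum_{l:j_l=j}y_lQ^{-q_l-1}$. Modulo $Q$, each argument of $\psi_Q$ then lies in $[0,\frac{K-1}{Q-1}]\subset[0,\frac14]$, so $f_0(\zeta)=F(y)$. Hence $\max f_0=\max F$.

The function $f_0$ factors term by term:

$$f_0(\zeta)=\sum_\omega b_\omega\prod_lg_{\omega,l}(Q^{q_l}\zeta_{j_l}),\qquad g_{\omega,l}(a)=\sum_{y=0}^{K-1}\mathrm e(\vartheta_{\omega,l}\,y)\,\psi_Q(Qa-y).$$

Each $g_{\omega,l}$ has period one, and its Fourier coefficients are

$$\hat g_{\omega,l}(\nu)=\frac1Q\,\hat\psi(\nu/Q)\sum_{y=0}^{K-1}\mathrm e\big((\vartheta_{\omega,l}-\nu/Q)y\big).$$

Over any $Q$ consecutive values of $\nu$, the absolute values of the geometric sums add up to $O(Q\log Q)$. Therefore

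$$\sum_\nu|\hat g_{\omega,l}(\nu)|=O(\log Q),\qquad \sum_{|\nu|>TQ}|\hat g_{\omega,l}(\nu)|=O\Big(\frac{\log Q}{T}\Big)\quad(T\ge1).$$

Expand the products. The absolute values of the coefficients sum to at most some $Z=s^{O(1)}O(\log Q)^r=H^{O(1)}$. Discard every term in which some $|\nu_l|>TQ$, where $T=16rZ$. This changes the function by at most $rZ/T=1/16$. The remaining frequency vectors have length at most $rTN$.

Now sample $J$ of the remaining terms independently, with probabilities proportional to the absolute values of their coefficients. This takes time $H^{O(1)}$ per term: first draw $\omega$, and then draw the $\nu_l$ independently. Let $f$ be the real part of the resulting unbiased average.

Each sample is bounded by $Z$ and has Lipschitz constant $NH^{O(1)}$. Apply Hoeffding's inequality on a net of the torus. With $J=O_D(Z^2\log(NH))$, the uniform error is at most $1/16$ with probability $0.99$. Since $\log N\le H$, all the stated bounds follow. ∎

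### 6.4 From Trigonometric Polynomials to Graphs

*Proof of Lemma 4.* Let $\ell=d-1$ and $\eta=1/(8\Gamma)$. For $z\in\mathbb R^\ell$ put

$$g(z)=\frac{f(Dz_1,\dots,Dz_D)}{2\Gamma}.$$

If $\max f\le-1/4$, then $g\le-\eta$ everywhere. If $\max f\ge1/4$, then $g(z)\ge\eta$ for some *unit* vector $z$. Indeed, by periodicity the first $D$ coordinates can be taken in $[0,1/D]$, and the last coordinate is free.

Write $g(z)=\sum_j\chi_j(\langle u_j,z\rangle)$ with unit vectors $u_j$. By the choice of $\Gamma$, there are $\kappa_j\ge0$ with $|\chi_j|,|\chi_j'|,|\chi_j''|\le\kappa_j$ and $\sum_j\kappa_j\le1/2$.

**A perturbed sphere.** Let $R$ be a large constant depending only on $d$, chosen below, and let $b=\sqrt{R^2-1}$. Define

$$\Psi(z)=R^2+\frac{|z|^2-1}{2}-\frac{(|z|^2-1)^2}{2R^2}+g(z).$$

The inequality $\sqrt{1+a}\ge1+a/2-a^2/2$, valid for $a\ge-1$, gives

$$\Psi(z)\le R\sqrt{b^2+|z|^2}+g(z),\quad\text{with equality if }|z|=1. \tag{10}$$

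**Convex ridge functions.** We have

$$\Psi(z)=R^2-\frac12-\frac1{2R^2}+\sum_j\Big[\chi_j(\langle u_j,z\rangle)+\frac{\kappa_j}{2}\langle u_j,z\rangle^2\Big]+z^TSz+\Big[\frac{|z|^2}{8}-\frac{|z|^4}{2R^2}\Big],$$

where $S=(\frac38+R^{-2})I-\frac12\sum_j\kappa_ju_ju_j^T\succeq\frac18I$.

Each term of the sum over $j$ is a convex function of one linear form. The term $z^TSz$ is a sum of $\ell$ such functions. The last bracket is the average of $\varphi(\langle u,z\rangle)$ over uniform unit vectors $u$, where

$$\varphi(a)=\frac{\ell a^2}{8}-\frac{\ell(\ell+2)a^4}{6R^2}.$$

This function is convex for $a^2\le R^2/(8(\ell+2))$.

Replace each of these univariate functions $\varphi$ by the function that agrees with it on $[-1,1]$ and continues along its tangent lines. The replacement equals

$$\tfrac12\int_{-1}^1\varphi''(t)\,|a-t|\,dt+(\text{an affine function of }a).$$

When $R^2\ge8(\ell+2)$, the result is a function

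$$\widetilde\Psi(z)=a_0+\langle a_1,z\rangle+\Lambda\,\mathbb E\,|\langle u,z\rangle-t|,$$

for an explicit distribution of pairs $(u,t)$ with $|u|=1$ and $|t|\le1$. The quantities $|a_0-R^2|$, $|a_1|$ and $\Lambda$ are bounded by some $c_0\ge1$ that depends only on $d$, and not on $R$.

Fix $R^2=128(\ell+2)c_0^2$. All the univariate functions are then convex on $[-4c_0,4c_0]$. Therefore

$$\widetilde\Psi=\Psi\ \text{ for }|z|\le1,\qquad \widetilde\Psi\le\Psi\ \text{ for }|z|\le4c_0. \tag{11}$$

**The vectors.** Draw $k=n/2$ independent pairs $(u^{(i)},t^{(i)})$, and form the $n$ vectors

$$w_i^\pm=(a_0/b,\ a_1)\pm\Lambda\,(-t^{(i)}/b,\ u^{(i)})\in\mathbb R^d .$$

Let $\mathcal Y$ be the set of averages of $k$ of these vectors, with distinct labels. To maximize a linear function over $\mathcal Y$, one takes the better vector from each pair. Hence

$$\widehat\Psi(z):=\max_{\bar w\in\mathcal Y}\langle(b,z),\bar w\rangle=a_0+\langle a_1,z\rangle+\frac\Lambda k\sum_i|\langle u^{(i)},z\rangle-t^{(i)}| .$$

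By Hoeffding's inequality on a net, with probability $0.99$,

$$\sup_{|z|\le4c_0}|\widehat\Psi(z)-\widetilde\Psi(z)|=O_d\big(\sqrt{\log n/n}\big)\le\eta/2. \tag{12}$$

The last inequality holds when $\varepsilon_d$ is small enough.

The first coordinate of each $w_i^\pm$ lies in $[b/2,2R]$, and the remaining coordinates have length at most $2c_0$. So all pairwise inner products lie in $[0,5R^2]$. Moreover, every $\bar w\in\mathcal Y$ is a positive multiple of some $(b,z)$ with $|z|\le4c_0$.

If $\max f\le-1/4$, then (10)–(12) give, for every $\bar w\in\mathcal Y$ and its corresponding $z$,

$$|\bar w|\le\frac{\widehat\Psi(z)}{\sqrt{b^2+|z|^2}}\le R.$$

If $\max f\ge1/4$, some unit vector $z$ has $\widehat\Psi(z)\ge R^2+\eta/2$. Since $|(b,z)|=R$, some $\bar w\in\mathcal Y$ then has $|\bar w|^2\ge R^2+\eta$.

**The graph.** Let $G_0$ be the Gram matrix of the $n$ vectors, divided by $5R^2$. It is positive semidefinite, has rank at most $d$, and has entries in $[0,1]$. Include each edge $ij$ independently with probability $(G_0)_{ij}$.

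A symmetric random matrix with independent, centered entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt n)$ with probability $0.99$ [Ver18, Corollary 4.4.8]. The diagonal of $G_0$ contributes at most $1$. So $\|A-G_0\|\le c\sqrt n/2$ for an absolute constant $c$, and Weyl's inequality gives $\gamma\le c\sqrt n$.

If $x\in\mathbb S_k$ selects the average $\bar w$, then $x^TG_0x=k|\bar w|^2/(5R^2)$. The two bounds on $\delta_{OPT}$ follow, provided that $\varepsilon_d\le1/(80R^2)$.

All the distributions are explicit. Computing and sampling with $O(\log n)$ bits of precision changes $G_0$ by $o(1)$ in norm, which the slack in $c$ absorbs. ∎

### 6.5 The Lower Bounds and the Equivalence

**The reduction.** To test whether $\max F\ge T_0$ for an integer $|T_0|\le s^2$, apply Lemma 3 with $D=d-2$ and subtract $T_0-\frac12$ from $f$. Then apply Lemma 4 with $\Gamma=O_d(N^2H^{O(1)})$.

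Choose $n$ so that it meets the requirement of Lemma 4 and

$$\varepsilon_dn/\Gamma>2c\sqrt n+(c\sqrt n)^p .$$

Since $2/(2-p)\ge2$, this is possible with

$$n=O_{d,p}\big((\Gamma\log\Gamma)^{2/(2-p)}\big)=O_{d,p}\big(N^{4/(2-p)}H^{O(1)}\big), \tag{13}$$

where the exponent of $H$ depends only on $p$. With probability at least $0.89$ over the construction, every solution of $\mathcal P_p$ has density above $k/5+c\sqrt n$ if $\max F\ge T_0$, and no $k$-subgraph does otherwise. Repetition and binary search then compute $\max F$.

*Proof of Theorem 2.* Take an instance of $r$-Clique on the vertex set $\{0,\dots,K-1\}$. Let $F(y)$ count the pairs $l<l'$ for which $y_ly_{l'}$ is an edge. Each summand is a function of $y_l+Ky_{l'}$, so this is a Ridge-Max instance with $s=\max\{K,r^2\}$. A clique exists exactly when $\max F\ge\binom r2$.

Use $d=r+2$. Then $N=4K$ and $H=O_r(K^2)$. By (13), $n=O_r(K^{O(1)})$, with an exponent independent of $r$. ∎

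*Proof of Theorem 3(b).* We have $N\le K^{r/(d-2)}H^{O(1)}$. By (13), the assumed algorithm solves Ridge-Max in time

$$K^{4\kappa r/((2-p)(d-2))}\,H^{O(1)},$$

where the exponent of $H$ now depends on $d$, $p$ and $\kappa$. This includes building the graph, because $\kappa\ge2$.

For every $\varepsilon>0$ we have $\log_24K=O_\varepsilon(K^\varepsilon)$. Hence $H^{O(1)}\le K^{\varepsilon r}(2^rs)^{O(1)}$ for every $\varepsilon>0$. It follows that $\beta\le4\kappa/((2-p)(d-2))$. ∎

*Proof of Theorem 3(a).* We speed up Step 3. Enumerate $u$, $t$ and the grid coordinates with $j>d$; there are $2^{O(d^2)}\log n$ choices. By (9), the remaining grid is contained in one indexed by $y\in\{0,\dots,K-1\}^d$, with $K=2^{O(d)}n^{(2-p)/4}$. Each entry $(Bw)_i$ is an affine function of $y$.

Round the coefficients of these functions to multiples of $1/(100n^2(dK+1))$. Each entry changes by at most $1/(100n^2)$. So any choice of $k$ largest rounded entries satisfies the condition of Lemma 6.

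Rescale the rounded functions to have integer coefficients, multiply them by $n$, and add $i$ to the $i$-th function. We obtain integer affine functions $L_i(y)$ that preserve strict inequalities and never tie. Their coefficients and values are bounded by some $s_0=2^{O(d)}n^{O(1)}$.

For each integer $|T|\le s_0$, let $X_i(y)$ be the indicator of $L_i(y)\ge T$, and put

$$F_T(y)=\sum_{ij\text{ an edge}}X_iX_j-n^2\Big(\sum_iX_i-k\Big)^2 .$$

Each product $X_iX_j$ is a function of $L_i+(2s_0+1)L_j$. So $F_T$ is a Ridge-Max instance with $r=d$ and $s=2^{O(d)}n^{O(1)}$.

The value $F_T(y)$ is nonnegative exactly when $k$ vertices are selected, and in that case it counts their edges. For each $y$, some $T$ selects its top $k$ vertices. Hence a maximizer over $T$ and $y$ is at least as dense as every rounded candidate on this grid.

A maximizer is recovered from $dK$ further value computations, by fixing one coordinate at a time with a penalty term. After amplifying the success probability, the total time is $2^{O(d^2)}K^{\beta'd}n^{O(1)}$.

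The last sentence of the theorem follows from (a), and from (b) as $d\to\infty$. ∎

*Proof of Corollary 1.* Suppose that $\beta<1$, and fix $\beta<\beta'<\beta''<1$. Let

$$w=\lceil\log_2(2L+2)/\beta''\rceil .$$

First consider a formula with $m'$ variables and at most $L$ clauses, each of width at most $w$. Group the variables into blocks of $q$ bits, so that $K=2^q$ and $r=\lceil m'/q\rceil$.

A clause involves at most $w$ blocks $l_0,l_1,\dots$, and its truth value is a function of $\sum_jK^jy_{l_j}$. Maximizing the number of satisfied clauses is thus a Ridge-Max instance with $s=\max\{r,L,K^w\}$. For a large enough constant $q$, it can be solved in time $2^{\beta''m'}(m+L)^{O(1)}$.

For a general formula we use the branching of [Sch05]. Take a clause with more than $w$ literals. Either truncate it to its first $w$ literals, or set those $w$ literals to false. The formula is satisfiable exactly when one of the two branches is.

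A path in the branching tree contains at most $L$ truncations. So at most $(L+1)^j$ leaves have $j$ steps of the second kind, and each of these has at most $m-jw$ variables. Up to a polynomial factor, the total time is

$$\sum_{j\ge0}(L+1)^j\,2^{\beta''(m-jw)}\le2\cdot2^{\beta''m}.$$

This contradicts the hypothesis, so $\beta=1$. The bounds for fixed $d$ follow from Theorems 1 and 3(b). ∎
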